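\documentclass[10pt, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\dbar}{\bar{d}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{A Constant-Size Key Is Best Spent on a Time Shift if the Source Is Uncertain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few bits of secret key can force nearly maximal per-letter distortion on an eavesdropper when the source is memoryless and known. We ask what remains when the cipher must work for all stationary ergodic sources in some arbitrarily small $\dbar$-neighborhood of a nominal one, while the eavesdropper knows the true source. For finite alphabets and a fixed number $k$ of keys, we find the optimal distortion at every ergodic source. It is the distortion of an observer who sees the whole source sequence but does not know which of $k$ best-chosen time offsets is the true one. The optimal encoder uses private randomness, which is not needed near memoryless sources. For fair bits and Hamming distortion, one key bit forces $1/4$, against $1/2$ for a known source. If instead the number of keys tends to infinity, however slowly, one deterministic cipher forces maximal distortion on every ergodic source whose entropy is below the communication rate. The converse rests on a rigidity property. If a cipher with $o(n)$ key bits is reliable on an open set of sources, then for a generic source in that set, and along a subsequence of blocklengths $n$, the eavesdropper can read all but $o(n)$ of the symbols verbatim.
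\end{abstract}

\section{Introduction}

In Shannon's cipher system \cite{Shannon}, perfect secrecy takes a key as long as the compressed message. Yamamoto \cite{Yamamoto} measured secrecy instead by the distortion of an eavesdropper's reconstruction. Under that measure, Schieler and Cuff \cite{SC12} showed that secrecy for an i.i.d.\ source is cheap: any unbounded number of keys forces maximal distortion, and a constant number comes arbitrarily close. Sometimes a single bit suffices. If the key decides whether a block of fair bits is complemented, then the eavesdropper's Hamming distortion is $1/2$ \cite{SC14}.

Such ciphers use exact symmetries of the source. If the bits have a bias of $10^{-6}$, the eavesdropper counts the ones in a long block and undoes the complementation. The bins of \cite{SC12} and the cyclic shifts of \cite{SC14} tolerate a bias, but their analysis needs all sequences of one type to be equally likely. We ask how much cheap secrecy survives if the legitimate parties know a finite-alphabet stationary ergodic source only to within an arbitrarily small error, or not at all.

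The answer is that a constant-size key can hide a time offset and can do no better. Theorem~\ref{main} gives the exact tradeoff between the number of keys and per-letter distortion at every ergodic source, for encoders that may randomize. At an i.i.d.\ source it equals what the random-partition analysis of \cite{SC12} yields for a fixed number of keys. Theorem~\ref{growing} extends the main theorem of \cite{SC12} to a single cipher for all ergodic sources of entropy below the rate. Theorem~\ref{rigid} shows that, for generic sources and along a subsequence of blocklengths, a sublinear key leaves almost the entire text readable up to a shift.

The closest work on short keys for unknown sources is that of Ryabko \cite{Ryabko1,Ryabko2}, who uses entropic security \cite{RW,DS} to protect all functions of the message. His key length grows with the redundancy of a universal code, and is $O(\log n)$ bits for Markov chains of known order. Merhav \cite{Merhav} showed that perfect finite-state encryption of an individual sequence takes a key rate equal to its compressibility. Tsai et al.\ \cite{Tsai} bound the key--distortion tradeoff for a known source at blocklength one. We know of no earlier work on the tradeoff studied here.

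Several of our tools are borrowed. The direct part combines the shifts of \cite{SC14}, the old practice of padding a message with dummy text, and universal prediction \cite{Ornstein,MYA}. The converse plants a hash-based watermark in the source, of the kind used for language models \cite{Kirch,CGZ}. Defeating a sequence of codes by successive small perturbations of the source is familiar from \cite{SW}.

\section{Problem Statement}

Let $\Xcal$ and $\Zcal$ be finite alphabets, with $a=|\Xcal|\geq2$. A \emph{source} is the law $\mu$ of a stationary ergodic process $(X_i)_{i\in\Zbb}$ on $\Xcal$. We write $X_u^v=(X_u,\ldots,X_v)$ and $X^n=X_1^n$. The law of $X^n$ is $\mu_n$, and the entropy rate in bits is $H(\mu)$. Alice observes $X^n$ and sends a message $M$ to Bob, which Eve also sees. Alice and Bob share a key $K$ that is uniform on $\Zbb_k$ and independent of the source.

\begin{defn}
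An $(n,k,R)$ code has a message set $\Mcal$ with $|\Mcal|\leq 2^{nR}$, an encoder that computes $M\in\Mcal$ from $X^n$, $K$ and independent private randomness, and a decoder $g:\Mcal\times\Zbb_k\to\Xcal^n$. A \emph{cipher} of rate $R$ with $k(n)$ keys is a sequence of $(n,k(n),R)$ codes. It is \emph{deterministic} if no private randomness is used.
\end{defn}

Fix a distortion measure $d:\Xcal\times\Zcal\to[0,1]$. The performance of a cipher on a source $\mu$ is described by
\begin{align*}
p_n(\mu)&=\Pbb[g(M,K)\neq X^n],\\
D_n(\mu)&=\min_{z^n(\cdot)}\Ebb\Big[\frac1n\sum_{i=1}^n d(X_i,z_i(M))\Big].
\end{align*}
Thus Eve's strategy may depend on both the code and the true source. Without the message her distortion would be $D_{\max}(\mu_1)=\min_z\Ebb[d(X_1,z)]$.

\begin{defn}
A cipher is \emph{reliable} for $\mu$ if $p_n(\mu)\to0$. It \emph{forces} $D$ on $\mu$ if, in addition, $\liminf_n D_n(\mu)\geq D$.
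\end{defn}

This is the criterion of \cite{SC12}. To model uncertainty we use Ornstein's distance $\dbar(\mu,\nu)$, the least value of $\Pbb[X_0\neq X_0'] $ over stationary couplings of $X\sim\mu$ and $X'\sim\nu$. Two sources are close if one can be turned into the other by changing a small fraction of the symbols.

\begin{defn}
The pair $(R,D)$ is \emph{robustly achievable} at $\mu$ with $k$ keys if there are $\eta>0$ and a cipher of rate $R$ with $k(n)=k$ that forces $D$ on every source $\nu$ with $\dbar(\mu,\nu)<\eta$.
\end{defn}

The radius $\eta$ may be as small as the designer likes, and convergence need not be uniform in $\nu$.

Let $\Ecal$ be the set of sources, and let $\Bcal\subset\Ecal$ be the set of B-processes, that is, stationary codings of i.i.d.\ processes. Both spaces are complete under $\dbar$, and $H$ is continuous on them \cite{Shields}. Writing $\|\cdot\|$ for total variation distance, we also have $\|\mu_n-\nu_n\|\leq n\,\dbar(\mu,\nu)$. An \emph{open class} $\Ucal$ is a nonempty open subset of $\Ecal$, or a nonempty relatively open subset of $\Bcal$. A property holds for \emph{generic} $\nu\in\Ucal$ if it holds on a countable intersection of dense open subsets of $\Ucal$. By Baire's theorem, such an intersection is dense in $\Ucal$.

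\section{Main Results}

Let $\Pi_k$ be the set of distributions on $\Zbb$ with at most $k$ atoms. Define
\begin{align*}
G(\pi,\mu)&=\Ebb\Big[\min_z\sum_t\pi(t)\,d(X_t,z)\Big],\\
S_k(\mu)&=\sup_{\pi\in\Pi_k}G(\pi,\mu).
\end{align*}
In words, $G(\pi,\mu)$ is the distortion of an observer who sees all of $X$ and must estimate $X_T$, where $T\sim\pi$ is secret.

\begin{thm}\label{main}
Fix $k\geq1$ and $R>0$. For every source $\mu$, the pair $(R,D)$ is robustly achievable at $\mu$ with $k$ keys if
\[
R>H(\mu)\quad\text{and}\quad D<S_k(\mu),
\]
and only if $R\geq H(\mu)$ and $D\leq S_k(\mu)$. Moreover:
\begin{enumerate}[(a)]
\item Let $D(\cdot)$ be a continuous function on the distributions on $\Xcal$. A single cipher of rate $R$ with $k$ keys forces $D(\nu_1)$ on every source $\nu$ with $H(\nu)<R$ and $S_k(\nu)>D(\nu_1)$.
\item If a cipher with $k$ keys is reliable for every source in an open class $\Ucal$, then $\liminf_n D_n(\nu)\leq S_k(\nu)$ for generic $\nu\in\Ucal$.
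\item If $\mu$ is i.i.d., then every pair with $R>H(\mu)$ and $D<S_k(\mu)$ is robustly achievable at $\mu$ by a deterministic cipher with $k$ keys.
\end{enumerate}
\end{thm}

Part (b) applies within $\Bcal$, so near an i.i.d.\ source the converse needs only B-processes. The next result shows that a growing key removes all loss.

\begin{thm}\label{growing}
Let $R>0$ and $k(n)\to\infty$. There is a deterministic cipher of rate $R$ with $k(n)$ keys that forces $D_{\max}(\mu_1)$ on every source $\mu$ with $H(\mu)<R$, for every distortion measure $d$.
\end{thm}

The cipher of Theorem~\ref{growing} shows Eve nearly all of the text and conceals its alignment. This cannot be avoided.

\begin{thm}\label{rigid}
Let a cipher with $k(n)$ keys be reliable for every source in an open class $\Ucal$. Let $r(n)\leq n/2$ be integers with $r(n)/\log(2k(n))\to\infty$. Then for generic $\nu\in\Ucal$ there are maps $\psi_n:\Mcal\to\Xcal^{n-r(n)}$ such that, under $\nu$,
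\[
\limsup_{n\to\infty}\Pbb[\psi_n(M)\text{ is a contiguous substring of }X^n]=1.
\]
\end{thm}

When $\log k(n)=o(n)$ we may take $r(n)=o(n)$. Eve's output is then within edit distance $o(n)$ of $X^n$, with high probability along a subsequence, even if her per-letter distortion is maximal.

To evaluate the tradeoff, let $\xi_1,\ldots,\xi_k$ be i.i.d.\ with law $P$, and put
\[
\sigma_k(P)=\Ebb\Big[\min_z\frac1k\sum_{j=1}^k d(\xi_j,z)\Big].
\]

\begin{prop}\label{eval}
For all sources $\mu$ and $\nu$ and all $\pi\in\Pi_k$, we have $|G(\pi,\mu)-G(\pi,\nu)|\leq\dbar(\mu,\nu)$, and hence the same bound holds for $S_k$. Also $S_k(\mu)\geq\sigma_k(\mu_1)$. If $\mu$ is i.i.d., then equality holds and is attained by the uniform distribution on any $k$ integers.
\end{prop}

\begin{proof}
Under a stationary coupling, the two minima that define $G$ differ by at most $\sum_t\pi(t)1\{X_t\neq X_t'\}$. This gives the first claim.

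Next, draw $t_1,\ldots,t_k$ independently and uniformly from $\{1,\ldots,L\}$, and let $\pi$ be their empirical distribution. Given $X$, the symbols $X_{t_j}$ are i.i.d.\ from the type $\hat P_L$ of $X^L$. So the mean of $G(\pi,\mu)$ is $\Ebb[\sigma_k(\hat P_L)]$, which tends to $\sigma_k(\mu_1)$ by the ergodic theorem.

If $\mu$ is i.i.d., then $G(\pi,\mu)=\Ebb[\min_z\sum_j w_jd(\xi_j,z)]$, where $w_1,\ldots,w_k$ are the masses of $\pi$. This function of $w$ is concave and symmetric, so it is largest at the uniform $w$.
\end{proof}

For fair bits and Hamming distortion, the mean absolute deviation of the binomial distribution gives
\[
S_k=\frac12-2^{-k}\binom{k-1}{\lfloor (k-1)/2\rfloor}=\frac12-\frac{1+o(1)}{\sqrt{2\pi k}}.
\]
One key bit therefore forces $1/4$, and coming within $\eps$ of $1/2$ takes about $1/(2\pi\eps^2)$ keys. Memory can help. Under Hamming distortion, $S_2(\mu)=\frac12\sup_t\Pbb[X_0\neq X_t]$, which is $\frac12\max\{p,\frac12\}$ for the symmetric binary Markov chain with flip probability $p\in(0,1)$. In general, order $\eps^{-2}$ keys suffice with no knowledge of the source.

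\begin{cor}\label{uniform}
Let $\eps>0$, $R>0$ and $k>a/(4\eps^2)$. A single cipher of rate $R$ with $k$ keys and a randomized encoder forces $D_{\max}(\mu_1)-\eps$ on every source $\mu$ with $H(\mu)<R$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{uniform}]
The type of $k$ independent draws from $P$ is at expected total variation distance at most $\frac12\sum_x\sqrt{P(x)/k}\leq\frac12\sqrt{a/k}<\eps$ from $P$. Hence $\sigma_k(P)>D_{\max}(P)-\eps$. Now apply Proposition~\ref{eval} and Theorem~\ref{main}(a) with $D(\cdot)=D_{\max}(\cdot)-\eps$.
\end{proof}

Before the proofs, we describe the two main ideas. In the direct part, Alice forges a short prologue and epilogue for $X^n$ with a universal predictor. She sends the extended string in the clear, and uses the key only to tell Bob where the real text starts. If the forgery is good, the extended string has almost the same law for every starting point. Eve then faces the problem that defines $G$; see Figure~\ref{windows}.

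\begin{figure}
\[
\begin{array}{r|ccccccccc}
W&0&1&1&0&1&0&0&1&1\\\hline
t=0&0&1&1&0&1&0&&&\\
t=1&&1&1&0&1&0&0&&\\
t=3&&&&0&1&0&0&1&1
\end{array}
\]
\caption{An example with $n=6$, $k=3$ and offsets $0,1,3$. Eve sees $W$, and the plaintext is one of the three windows below it. Its $i$th symbol is $W_i$, $W_{i+1}$ or $W_{i+3}$.}
\label{windows}
\end{figure}

In the converse, the source is changed so that an occasional symbol is a random hash of a long preceding context. A sample of length $n$ looks no different to a code that was chosen without knowledge of the hash function. Eve knows the function, and tests the $k$ possible decryptions for it. A wrong decryption is likely to pass only if it copies a long context from the plaintext, and then it is a shift of the plaintext.

\section{Proofs of the Theorems}

\subsection{Preliminary lemmas}

The first two lemmas are known.

\begin{lemma}[see \cite{Shields}]\label{compress}
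For every $R>0$ there are sets $C_n\subset\Xcal^n$ with $|C_n|\leq2^{nR-\sqrt n}$ such that $\mu_n(C_n)\to1$ for every source with $H(\mu)<R$.
\end{lemma}

One may take the strings whose prefix-free Lempel--Ziv codeword has length at most $nR-\sqrt n$. To \emph{compress} a string of length $n'$ will mean to send its index in $C_{n'}$, or a failure symbol if it has none. If $|n'-n|\leq n^{1/3}$, then a compressed string and $O(n^{1/3})$ further bits fit into rate $R$ for large $n$. Our codes for the finitely many other $n$ are arbitrary.

\begin{lemma}[see \cite{Ornstein,MYA}]\label{predict}
There are conditional distributions $\phi_n(x|x^n)$, not depending on the source, such that for every source and every $x\in\Xcal$,
\[
\Ebb\big|\phi_n(x|X^n)-\Pbb[X_{n+1}=x\,|\,X^n]\big|\to0 .
\]
\end{lemma}

Appending a symbol drawn from $\phi_n$ thus turns $\mu_n$ into a law within $o(1)$ of $\mu_{n+1}$. Applying $\phi_n$ to the reversed string, we can prepend a symbol with the same guarantee. A randomized map does not increase total variation distance, so these steps can be repeated. For fixed $u$ and $v$, \emph{forging} $u$ symbols on the left and $v$ on the right turns $\mu_n$ into a law within $o(1)$ of $\mu_{n+u+v}$.

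\begin{lemma}\label{offset}
Let $W\sim\mu_{n'}$ and $T\sim\pi$ be independent, and suppose that $1\leq i+T\leq n'$ almost surely. An observer who sees $W$, and possibly a variable independent of $(T,W)$, can estimate $W_{i+T}$ with least expected distortion $G(\pi,\mu)$.
\end{lemma}

\begin{proof}
Given the observation, the estimate $z$ has expected distortion $\sum_t\pi(t)d(W_{i+t},z)$. Minimize over $z$, take expectations, and use stationarity.
\end{proof}

Since $0\leq d\leq1$, changing the joint law of the source, key and message by $\eps$ in total variation changes the error probability and the distortion of every strategy by at most $\eps$. We use this freely.

The last lemma concerns watermarked sources. Fix a source $\mu$ and $\eta\in(0,1/2)$, and put $\delta=\eta/20$. Take three independent processes:
\begin{itemize}
\item $U$, with law $\mu$;
\item i.i.d.\ labels $B_i$, equal to \emph{copy}, \emph{noise} and \emph{tag} with probabilities $1-\eta$, $\eta-\delta$ and $\delta$;
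\item i.i.d.\ uniform symbols $V_i\in\Xcal$.
\end{itemize}
Let $Y_i=U_i$ if $B_i$ is copy, and $Y_i=V_i$ otherwise. Denote the law of $Y$ by $\mu^\eta$. For a function $h:\Xcal^m\to\Xcal$, define $X$ by
\begin{equation}\label{recursion}
X_i=\begin{cases}h(X_{i-m}^{i-1})&\text{if $B_i$ is tag,}\\ Y_i&\text{otherwise.}\end{cases}
\end{equation}
Almost surely, runs of $m$ positions without a tag occur arbitrarily far in the past. So (\ref{recursion}) has a unique solution, whose law we denote by $\nu_h$.

Both $X$ and $Y$ are stationary codings of $(U,B,V)$. They are therefore ergodic, and they are B-processes if $U$ is one. The construction also shows that
\begin{equation}\label{close}
\text{$\mu$, $\mu^\eta$ and $\nu_h$ are pairwise within $\eta$ in $\dbar$.}
\end{equation}
If $\mu$ is i.i.d., then $\nu_h$ is simply a Markov chain of order $m$ whose transition probabilities are within $\eta$ of $\mu_1$.

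Now let $1\leq s\leq n/8$ and $m=n-s$. The \emph{contexts} of $y\in\Xcal^n$ are the $s$ strings $y_{i-m}^{i-1}$ with $m<i\leq n$. Call $y$ \emph{marked} if its contexts are distinct and
\[
\sum_{i=m+1}^n1\{h(y_{i-m}^{i-1})=y_i\}\geq s\Big(\frac1a+\frac\delta4\Big).
\]
Call $y$ an \emph{$s$-shift} of $x\in\Xcal^n$ if there is an integer $t$ with $|t|\leq2s$ such that $y_i=x_{i+t}$ for all $2s<i\leq n-2s$.

\begin{lemma}\label{watermark}
There are $C,c>0$, depending only on $\eta$, for which the following holds for every $\mu$, $n$ and $s$ as above and every $(n,k,R)$ code. Draw $h$ uniformly at random, draw $X^n$ from $\nu_h$, and encode it as $M$. Let $\Lcal$ be the set of marked strings among $g(M,\kappa)$, $\kappa\in\Zbb_k$. This experiment can be coupled with $Y\sim\mu^\eta$ so that, with probability at least
\[
1-Cke^{-cs}-p_n(\mu^\eta),
\]
we have $X^n=Y^n$, $X^n\in\Lcal$, and every member of $\Lcal$ is an $s$-shift of $X^n$.
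\end{lemma}

\begin{proof}
Put $\theta=1-\eta/2$ and $N=\lceil e^{\eta m/8}\rceil$, and note that $s\leq m\leq n\leq2m$. The constants $C$ and $c$ may change from line to line. We will use the following fact twice:
\begin{equation}\label{unpredictable}
\begin{gathered}
\text{given $U$, the $Y_i$ are independent, and each}\\
\text{takes any one value with probability at most $\theta$.}
\end{gathered}
\end{equation}
It holds because $1-\eta+\eta/a\leq\theta$.

\emph{The coupling.} Let $\tau$ be the largest nonpositive multiple of $m$ such that $(\tau-m,\tau]$ contains no tag. On that interval $X=Y$. Run (\ref{recursion}) from $\tau+1$ to $n$, choosing the values of $h$ as they are needed: if a tag at time $i$ calls for a value that has not yet been chosen, choose it to be $V_i$. Afterwards, copy all remaining values of $h$ from an independent uniformly random function $h'$.

The recursion (\ref{recursion}) depends only on $h$, $U$, $B$ and the $V_i$ at positions without a tag. Given the last three, the $V_i$ at tags are independent and uniform, so the function $h$ that we have built is uniform. Hence $(h,X^n)$ has the required law.

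A \emph{window} is a string $Y_{u+1}^{u+m}$ with $-Nm\leq u\leq s$. Let $F$ be the event that $\tau>-Nm$ and that windows at different positions are different. Since $(1-\delta)^m\geq e^{-\eta m/10}$,
\[
\Pbb[\tau\leq-Nm]\leq\exp\big(-N(1-\delta)^m\big)\leq\exp(-e^{\eta m/40}).
\]
Two windows at given positions agree with probability at most $\theta^m$, even if they overlap. Indeed, when $Y$ is revealed from left to right, each symbol of the later window must equal a symbol already seen, and (\ref{unpredictable}) applies. Therefore
\[
\Pbb[F^c]\leq\exp(-e^{\eta m/40})+(Nm+n)^2e^{-\eta m/2}\leq Ce^{-cs}.
\]
On $F$, induction on $i$ shows that every tag in $(\tau,n]$ calls for a new value of $h$. So $X^n=Y^n$, and $h=h'$ except at the windows that precede these tags.

Encode $Y^n$ with the same key and private randomness as $X^n$, obtaining $M'$, and put $y^{(\kappa)}=g(M',\kappa)$. On $F$ we have $M'=M$. Also, $y^{(K)}=Y^n$ except with probability $p_n(\mu^\eta)$.

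\emph{The plaintext is marked.} On $F$ the contexts of $Y^n$ are distinct. For $m<i\leq n$, let $\beta_i=1\{h'(Y_{i-m}^{i-1})=Y_i\}$ on $F$, and let the $\beta_i$ be fresh Bernoulli$(1/a)$ variables off $F$. The $\beta_i$ are then i.i.d.\ Bernoulli$(1/a)$ and independent of $(U,B,V)$. On $F$,
\[
1\{h(Y_{i-m}^{i-1})=Y_i\}=\max\big\{1\{B_i\text{ is tag}\},\beta_i\big\}.
\]
The variables on the right are i.i.d.\ with mean $\delta+(1-\delta)/a\geq1/a+\delta/2$. By Hoeffding's inequality, the probability that $F$ occurs and $Y^n$ is not marked is at most $e^{-s\delta^2/8}$.

\emph{Marked decryptions are shifts.} Fix $\kappa$ and write $y=y^{(\kappa)}$. At least one of three cases occurs.

Case 1: some context of $y$ equals a window $Y_{u+1}^{u+m}$ with $u<-s$. This window has $\min\{|u|,m\}$ symbols at nonpositive times. Condition on $U$, $Y^n$, the key and the private randomness. This fixes $y$, while (\ref{unpredictable}) still holds at nonpositive times. A union bound over contexts and windows shows that this case has probability at most
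\[
s\Big(\sum_{v>s}\theta^v+Nm\,\theta^m\Big)\leq Ce^{-cs}.
\]

Case 2: some context $y_{j+1}^{j+m}$, with $0\leq j<s$, equals a window $Y_{u+1}^{u+m}$ with $|u|\leq s$. Then $y$ is an $s$-shift of $Y^n$, with $t=u-j$.

Case 3: no context of $y$ is a window. On $F$, the functions $h$ and $h'$ then agree at all contexts of $y$. The function $h'$ is independent of $(U,B,V,y)$. So if the contexts are distinct, the number of matches under $h'$ is conditionally binomial with parameters $s$ and $1/a$. By Hoeffding's inequality, the probability that $F$ and this case occur and $y$ is marked is at most $e^{-s\delta^2/8}$.

A union bound over the $k$ keys completes the proof.
\end{proof}

\subsection{Converses}

\begin{proof}[Proof of Theorem~\ref{rigid}]
For $j\geq1$, let $O_j$ be the set of $\nu\in\Ucal$ for which there are $n\geq j$ and a map $\psi:\Mcal\to\Xcal^{n-r(n)}$ whose output is a substring of $X^n$ with probability greater than $1-1/j$. For fixed $n$ and $\psi$, this probability is continuous in $\nu$. So $O_j$ is open.

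To see that it is dense, take $\mu\in\Ucal$ and any $\eta$ so small that the closed $\eta$-ball about $\mu$, in $\Ecal$ or $\Bcal$ as appropriate, lies in $\Ucal$. By (\ref{close}), $\mu^\eta$ and every $\nu_h$ belong to $\Ucal$. In particular $p_n(\mu^\eta)\to0$.

Apply Lemma~\ref{watermark} with $s=\lfloor r(n)/4\rfloor$, for which $k(n)e^{-cs}\to0$. Knowing $h$ and $M$, Eve can compute $\Lcal$. She takes its first member $y$, if there is one, and outputs the first $n-r(n)$ symbols of $y_{2s+1}^{n-2s}$. If $y$ is an $s$-shift of $X^n$, her output is a substring of $X^n$. Her success probability, averaged over $h$, therefore tends to one. So for large $n$ some $\nu_h$ lies in $O_j$, and it is within $\eta$ of $\mu$.

For $\nu\in\bigcap_jO_j$, the theorem follows on taking $\psi_n$ to be the best map at each $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $O_j$ now be the set of $\nu\in\Ucal$ such that $D_n(\nu)<S_k(\nu)+1/j$ for some $n\geq j$. It is open because $D_n$ and $S_k$ are continuous. It suffices to show that it is dense.

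Take $\mu\in\Ucal$ and $\eta$ as in the previous proof, with $4\eta<1/j$. Fix $s$, independent of $n$, with $Cke^{-cs}\leq\eta$. Apply Lemma~\ref{watermark} for large $n$. The event $A$ in its conclusion satisfies $\Pbb[A^c]\leq\eta+o(1)$. Define
\[
\Phi(\Lcal)=\max_w\frac1n\sum_{i=1}^n\min_z\sum_{y\in\Lcal}w(y)\,d(y_i,z),
\]
where $w$ ranges over the distributions on $\Lcal$, and put $\Phi(\emptyset)=0$. For fixed $h$, the set $\Lcal$ is a function of $M$. Eve can play a best response to the law of $X^n$ given $M$ and the event $\{X^n\in\Lcal\}$. Averaging over $h$, we get
\begin{equation}\label{evebound}
\Ebb_h[D_n(\nu_h)]\leq\Pbb[X^n\notin\Lcal]+\Ebb[\Phi(\Lcal)].
\end{equation}

On $A$, each $y\in\Lcal$ has an offset $t(y)\in[-2s,2s]$ such that $y_i=Y_{i+t(y)}$ for $2s<i\leq n-2s$. The image of any $w$ under $t(\cdot)$ belongs to $\Pi_k$. Hence $\Phi(\Lcal)\leq\Psi_n+4s/n$ on $A$, where
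\[
\Psi_n=\max_\pi\frac1n\sum_{i=1}^n\min_z\sum_t\pi(t)\,d(Y_{i+t},z)
\]
and $\pi$ ranges over the members of $\Pi_k$ supported in $[-2s,2s]$. The quantity $\Psi_n$ is a continuous function of the empirical distribution of the $(4s+1)$-blocks of $Y$. By the ergodic theorem,
\[
\Ebb[\Psi_n]\to\max_\pi G(\pi,\mu^\eta)\leq S_k(\mu^\eta).
\]
Thus (\ref{evebound}) is at most $S_k(\mu^\eta)+2\eta+o(1)$. By (\ref{close}) and Proposition~\ref{eval}, for each large $n$ some $h$ satisfies
\[
D_n(\nu_h)\leq S_k(\nu_h)+4\eta.
\]
This source lies in $O_j$ and is within $\eta$ of $\mu$.
\end{proof}

The ``only if'' statement of Theorem~\ref{main} follows. If $(R,D)$ is robustly achievable at $\mu$, then part (b) gives sources $\nu$ arbitrarily close to $\mu$ with $D\leq S_k(\nu)$. By continuity, $D\leq S_k(\mu)$. Fano's inequality gives $H(X^n)\leq nR+\log k+o(n)$, so $R\geq H(\mu)$.

\subsection{Achievability}

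\begin{proof}[Proof of Theorem~\ref{main}(a)]
List the members of $\Pi_k$ with rational masses and nonnegative atoms as $\pi_1,\pi_2,\ldots$, with each appearing infinitely often. By stationarity and continuity in the masses, $S_k(\nu)=\sup_iG(\pi_i,\nu)$. Let $L_i$ be the largest atom of $\pi_i$.

Alice first chooses a distribution of offsets. She computes the type $\hat P$ of $X^n$ and the estimates
\[
\hat G_i=\frac1{n-L_i}\sum_{u=1}^{n-L_i}\min_z\sum_t\pi_i(t)\,d(X_{u+t},z)
\]
for those $i\leq n$ with $L_i\leq n^{1/3}$. She draws $\Theta$ uniformly from $(0,1)$, and lets $I$ be the least such $i$ with
\[
\hat G_i>D(\hat P)+\Theta/i .
\]
If there is none, she sends a failure symbol.

Label the atoms of $\pi_I$ as $t_j$, $j\in\Zbb_k$, with masses $w_j$, adding atoms of zero mass if necessary. Alice draws $J\sim w$. She forges $t_J$ symbols to the left of $X^n$ and $L_I-t_J$ to the right, obtaining a string $W$ of length $n+L_I$. The message consists of $I$, the sum $J+K$ in $\Zbb_k$, and the compressed $W$. Bob recovers $J$ and reads $X_u=W_{u+t_J}$.

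Now fix $\nu$ with $H(\nu)<R$ and $S_k(\nu)>D(\nu_1)$, and condition on $\Theta=\vartheta$. Excluding countably many $\vartheta$, we may assume that $G(\pi_i,\nu)\neq D(\nu_1)+\vartheta/i$ for all $i$. Because every distribution recurs in the list, there is a least $i^*$ with
\[
G(\pi_{i^*},\nu)>D(\nu_1)+\vartheta/i^*.
\]
The ergodic theorem, applied to $\hat P$ and $\hat G_1,\ldots,\hat G_{i^*}$, gives $\Pbb[I=i^*]\to1$. At a cost of $o(1)$ in total variation, we may therefore assume that Alice always uses $i^*$.

The number of forged symbols is now fixed. By Lemma~\ref{predict}, the law of $(J,W)$ is within $o(1)$ of the product law $w\times\nu_{n+L_{i^*}}$. Under the product law, compression succeeds with probability tending to one. Also, $J+K$ is independent of $(J,W)$. By Lemma~\ref{offset}, Eve's distortion at each position is at least $G(\pi_{i^*},\nu)>D(\nu_1)$.

Revealing $\Theta$ to Eve can only lower her distortion. Averaging over $\vartheta$, Fatou's lemma gives $\liminf_nD_n(\nu)\geq D(\nu_1)$, and bounded convergence gives $p_n(\nu)\to0$.
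\end{proof}

The conditions $H(\nu)<R$ and $S_k(\nu)>D$ define an open set. So part (a), with constant $D(\cdot)$, proves the ``if'' statement of Theorem~\ref{main}.

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Regard $K$ as an element of $\{0,\ldots,k-1\}$, and let $W=(X_{K+1}^n,X_1^K)$. Alice compresses the first $n-k$ symbols of $W$ and sends the last $k$ as they are. Under any source $\nu$, the compressed part has law $\nu_{n-k}$. So the cipher is reliable whenever $H(\nu)<R$.

Let $\Delta=H(X_1)-H(\nu)$, computed under $\nu$. By stationarity,
\[
I(X_1;X_2^n)=I(X_n;X^{n-1})\leq\Delta .
\]
By Pinsker's inequality, the laws of both $X^n$ and $(X_2^n,X_1)$ are within $\sqrt\Delta$ of $\nu_{n-1}\times\nu_1$. One rotation thus moves $\nu_n$ by at most $2\sqrt\Delta$, and $j$ rotations move it by at most $2j\sqrt\Delta$. Hence the law of $(K,W)$ is within $2k\sqrt\Delta$ of a product law with $W\sim\nu_n$.

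We have $X_i=W_{i-K}$ for $k\leq i\leq n$. With $\pi$ the law of $-K$, Lemma~\ref{offset} gives
\[
\liminf_nD_n(\nu)\geq G(\pi,\nu)-2k\sqrt\Delta .
\]
As $\nu$ tends to the i.i.d.\ source $\mu$, we have $\Delta\to0$ by continuity of entropy, and $G(\pi,\nu)\to S_k(\mu)$ by Proposition~\ref{eval}. So the cipher forces $D$ on a neighborhood of $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{growing}]
Choose $L=L(n)\to\infty$ with $L\leq n^{1/3}$ and $La^L=o(k(n))$, and identify $\Xcal$ with $\Zbb_a$. The residue of $K$ modulo $La^L$ is within $o(1)$ of uniform. We may therefore treat it as a uniform pair $(T,Q)$ in $\{0,\ldots,L-1\}\times\Xcal^L$.

Alice compresses $W=X_{T+1}^{T+n-L}$. She lists the other $L$ symbols of $X^n$ in order and sends their sum with $Q$. By stationarity, $W$ has law $\mu_{n-L}$ for every value of $T$. So the cipher is reliable when $H(\mu)<R$, and $W$ is independent of $T$. The padded symbols are independent of $(T,W)$.

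For $L\leq i\leq n-L$ we have $X_i=W_{i-T}$. By Lemma~\ref{offset},
\[
D_n(\mu)\geq\Big(1-\frac{2L}n\Big)\Ebb\Big[\min_z\frac1L\sum_{t=1}^Ld(X_t,z)\Big]-o(1).
\]
By the ergodic theorem, the right side tends to $D_{\max}(\mu_1)$.
\end{proof}

\section{Conclusion}

Against per-letter distortion, secrecy stays cheap when a finite-alphabet source is known only to be stationary and ergodic, with entropy below the rate. With $k$ keys and a randomized encoder, the best guarantee that survives a small error in the model is $S_k(\mu)$, and a secret time offset approaches it. A cipher that knows the source only approximately can do no better than one that does not know it at all.

Two questions remain open. We have not determined the constant-key tradeoff for deterministic encoders at sources with memory. Also, our converses give a fixed source on which a cipher fails at infinitely many blocklengths. That is what the criterion of \cite{SC12} calls for, but we have not shown that a fixed source can make it fail at all large blocklengths.

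\end{document}
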